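# Finite-memory stochastic approximation in linear filtering: the optimal exponent in the invariance principle for fixed designs

Claude

*Autonomous unpublished manuscript*

We study linear recursions with preassigned coefficients that store $m\ge2$ vectors and estimate the solution of $\Gamma\theta=Q$ from observations $(\Gamma_n,Q_n)$, the spectrum of $\Gamma$ lying in the open right half-plane. Let the $\Gamma_n$ be bounded and nonrandom with $\sum_{k\le n}(\Gamma_k-\Gamma)=O(n^q)$, $q<1$, and let the errors be martingale differences with bounded moments of all orders. We show that the best almost sure distance to least squares that such a recursion can guarantee is $n^{-1/2-\sigma+o(1)}$, where $\sigma=(1-q)(2^{m-1}-1)/(2^m-1)$. If the means of the $\Gamma_n$ are only known to converge, no such recursion is asymptotically efficient for all designs. If the $\Gamma_n$ may depend arbitrarily on the errors, $4m-2$ vectors attain the same exponent, provided the sums of the errors have a sufficiently accurate Brownian approximation.

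*AMS subject classifications.* Primary 62L20; secondary 60F17, 62M20.

## 1. Introduction

All vectors lie in a separable real Hilbert space $\mathbb H$, the main case being $\mathbb R^d$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\Delta z_n:=z_n-z_{n-1}$.

Linear filtering leads to an equation $\Gamma\theta=Q$ whose solution $\theta_0$ must be found from a stream of pairs $(\Gamma_n,Q_n)$. In regression, $\Gamma_n=Z_nZ_n^T$ and $Q_n=Y_nZ_n$. We call $(\Gamma_n)$ the *design* and $V_n:=Q_n-\Gamma_n\theta_0$ the *errors*, and we put

$$S_n:=\sum_{k\le n}V_k,\qquad G_n:=\sum_{k\le n}(\Gamma_k-\Gamma).$$

If $G_n=o(n)$, the least squares estimator $\hat\theta_n:=(\sum_{k\le n}\Gamma_k)^{-1}\sum_{k\le n}Q_k$ satisfies

$$n(\hat\theta_n-\theta_0)=\Gamma^{-1}S_n+O(n^{-1}\|G_n\|\,\|S_n\|).\tag{1.1}$$

It therefore inherits the limit theorems for $S_n$, but it requires a matrix to be stored.

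The recursion $X_{n+1}=X_n-n^{-1}(\Gamma_nX_n-Q_n)$ stores one vector. Its theory also rests on Cesàro-type hypotheses; see Walk (1988) and Walk and Zsidó (1989). After work of Heunis (1994) and Kouritzin (1996), Berger (1997) proved the following result. Suppose that $G_n=O(n^q)$, that the means of the $\|\Gamma_n\|$ are bounded, that $\|e^{-u\Gamma}\|<e^{-\gamma u}$ for some $\gamma>\frac12$, and that

$$S_n=W(n)+O(n^{1/2-\eta})\quad\text{a.s.}\tag{1.2}$$

for a Brownian motion $W$. Then $n(X_{n+1}-\theta_0)$ is within $o(n^{1/2-\sigma})$ of a Gaussian process for $\sigma<\min\{(1-q)/3,\eta,\gamma-\frac12-\eta\}$. That process is in general not $\Gamma^{-1}W$, and the recursion is inefficient.

Averaging, which needs two vectors, restores efficiency under probabilistic assumptions [Ruppert (1988), Polyak and Juditsky (1992); see Györfi and Walk (1996) for dependent data]. For martingale noise, Xie, Jin, Liang and Zhang (2024) obtain the analogue of (1.1) with a remainder of order about $n^{1/4}$. Sharp rates of normal approximation for the average are given by Butyrin, Moulines, Naumov and Samsonov (2026) for independent data and by Zhang and Xie (2026) for Markovian data. Frostig, Ge, Kakade and Sidford (2015) and Li, Mou, Wainwright and Jordan (2020) give other one-pass competitors of the batch estimator for independent data.

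We ask whether a recursion with finitely many vectors can be efficient under Cesàro-type hypotheses, and at what rate. The answers are as follows.

1. For bounded fixed designs with $G_n=O(n^q)$ and martingale errors with all moments, the optimal exponent with $m$ vectors is $(1-q)(2^{m-1}-1)/(2^m-1)$. This is one case of a formula that also covers Hölder-type conditions on $G_n$ (Theorems 2.1 and 2.2).
2. Under $G_n=o(n)$ alone, no linear recursion with finite memory and preassigned coefficients is efficient for all designs (Theorem 2.3). Any known rate, however slow, makes efficiency possible with two vectors.
3. Under $G_n=O(n^q)$ and (1.2), with arbitrary dependence between design and errors, $4m-2$ vectors give the efficient limit $\Gamma^{-1}W$. The exponent is the smaller of $\eta$ and the one in item 1. The spectrum of $\Gamma$ need only lie in the open right half-plane (Theorem 2.1′ in the Appendix).

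The lower bounds start from the fact that the weight given to $Q_k$ cannot depend on the design before time $k$. Recent weights are therefore wrong, and they must be corrected later. We show that each time scale on which corrections take place occupies one vector of memory.

Our class of recursions resembles the oblivious methods of Arjevani and Shamir (2016). Memory restrictions have been studied for other problems by Sharan, Sidford and Valiant (2019), who count bits, and by Dvijotham, McMahan, Pillutla, Steinke and Thakurta (2024), who count vectors.

## 2. The results

A *recursion with memory $m$* starts from $x_{1,0}=\dots=x_{m,0}=0$ and has the form

$$x_{i,n}=\sum_{j=1}^m\bigl(a_{ij}(n)I+b_{ij}(n)\Gamma_n\bigr)x_{j,n-1}+c_i(n)Q_n,\qquad X_n=\sum_{i=1}^m r_i(n)x_{i,n},\tag{2.1}$$

with arbitrary preassigned real coefficients. This includes arbitrary gain sequences, averaging, momentum, restarts and mini-batches. The *remainder* is

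$$R_n:=n(X_n-\theta_0)-\Gamma^{-1}S_n.$$

Fix $m\ge2$, $h\in[0,1)$ and a nonincreasing sequence $\delta_n\to0$ such that $\delta_1=1$ and $n^{1-h}\delta_n$ is nondecreasing. The main example is $\delta_n=n^{q-1}$ with $h\le q<1$.

**Condition 2.1.** The operator $\Gamma$ is bounded, and its spectrum lies in $\{\operatorname{Re}z>0\}$.

**Condition 2.2.** The design is nonrandom and bounded, and

$$\|G_n-G_k\|\le Cn\delta_n\Bigl(\frac{n-k}{n}\Bigr)^h\qquad(0\le k<n).\tag{2.2}$$

**Condition 2.3.** The $V_n$ are martingale differences, and $\sup_n\|V_n\|_p<\infty$ for some $p\ge2$.

For $h=0$ and $\delta_n=n^{q-1}$, (2.2) is Berger's hypothesis $G_n=O(n^q)$. Put

$$\beta:=2-2h,\qquad B_j:=\sum_{l=0}^{j-1}\beta^l,\qquad s_m:=\frac{B_{m-1}}{B_m},\qquad \rho_n:=n^{1/2}\delta_n^{s_m}.$$

In particular, $s_m=(2^{m-1}-1)/(2^m-1)$ when $h=0$.

We now describe a recursion that attains the rate $\rho_n$. An *epoch* is a set $\{N<n\le2N\}$ with $N\in\{1,2,4,\dots\}$. Its time scales are

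$$\Lambda:=N\delta_N^{1/(1-h)},\qquad T_i:=\Lambda(N/\Lambda)^{B_{m+1-i}/B_m}\quad(1\le i\le m+1).\tag{2.3}$$

Let $X_1:=0$. At the start of each epoch, reset $x_{1,N}:=NX_N$ and $x_{i,N}:=0$ for $i\ge2$. Use the convention $x_{m+1,n}:=0$ and the abbreviation $\Delta x_{0,n}:=Q_n-\Gamma_nx_{1,n-1}/(n-1)$. Within the epoch, let

$$\begin{aligned}
\Delta x_{1,n}&=\frac{x_{1,n-1}}{n-1}+\frac{x_{2,n-1}}{T_2},\\
\Delta x_{i,n}&=\Delta x_{i-2,n}-\frac{\Gamma_nx_{i,n-1}}{T_i}&&(i\text{ even},\ 2\le i\le m),\\
\Delta x_{i,n}&=\frac{x_{i+1,n-1}}{T_{i+1}}-\frac{\Gamma_nx_{i,n-1}-x_{i-1,n-1}+x_{i+1,n-1}}{T_i}&&(i\text{ odd},\ 3\le i\le m),\\
X_n&=\frac1n\sum_{i\text{ odd}}x_{i,n}.
\end{aligned}\tag{2.4}$$

The even vectors hold residuals on shorter and shorter time scales, and the odd vectors hold the corresponding corrections. The reset is linear, so (2.4) has the form (2.1). It uses no information about $\Gamma$.

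**Theorem 2.1.** *Under Conditions 2.1–2.3, the recursion (2.4) satisfies $\|R_n\|_p=O(\rho_n)$.*

**Theorem 2.2.** *Let $\mathbb H=\mathbb R$. For every recursion with memory $m$ there is a design with values in $[1,4]$, satisfying Conditions 2.1 and 2.2, such that*

$$\limsup_{n\to\infty}\ \rho_n^{-2}\log(1/\delta_n)\operatorname{Var}R_n>0$$

*whenever the errors are independent and centered with variances in $[1,\infty)$.*

**Corollary 2.1.** *Let $\delta_n=n^{q-1}$.*

(a) *Assume (1.2) and Conditions 2.1–2.3, the last for every $p$. Then the recursion (2.4) satisfies*

$$n(X_n-\theta_0)=\Gamma^{-1}W(n)+o(n^{1/2-\sigma})\quad\text{a.s.}\tag{2.5}$$

*for every $\sigma<\min\{\eta,(1-q)s_m\}$.*

(b) *For every recursion with memory $m$ there is a scalar design satisfying Conditions 2.1 and 2.2 such that, with $S_n=W(n)$ a standard Brownian motion, (2.5) fails almost surely for every $\sigma>(1-q)s_m$.*

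*Proof.* Part (a) follows from Theorem 2.1, Markov's inequality and the Borel–Cantelli lemma. In (b), $R_n$ is normal. By Theorem 2.2, $n^{\sigma-1/2}|R_n|\to\infty$ in probability along a subsequence, and hence almost surely along a further one. □

**Theorem 2.3.** *Consider the scalar model $Y_n=Z_n\theta_0+e_n$ with independent standard normal $e_n$. For every recursion with finite memory there are numbers $Z_n\in[1,2]$ with $n^{-1}\sum_{k\le n}Z_k^2\to\Gamma$ for which $\sqrt n(X_n-\hat\theta_n)$ does not tend to $0$ in probability. For this design and every $\theta_0\ne0$, the law of $\sqrt n(X_n-\theta_0)$ does not converge to the efficient limit $N(0,1/\Gamma)$.*

**Remark 2.1.** By (1.1), the remainder of least squares is $O(n^{1/2}\delta_n)=o(\rho_n)$ in $L^p$. Theorems 2.1 and 2.2 therefore also describe $n(X_n-\hat\theta_n)$. They differ by the factor $\log^{1/2}(1/\delta_n)$, which we have not removed.

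**Remark 2.2.** For $h=0$, the values $s_2,s_3,s_4,\dots$ are $\frac13,\frac37,\frac7{15},\dots$, so each further vector more than halves the distance to $\frac12$. For $h=q=\frac12$, one has $\rho_n=n^{1/(2m)}$. Values $h>\frac12$ correspond to designs with long memory. Theorem 2.1 applies to a random design by conditioning, if its hypotheses hold given the whole design.

**Remark 2.3.** In Theorems 2.2 and 2.3, the coefficients used at step $n$ may be any Borel functions of $\Gamma_n$. This covers normalized and implicit updates. Some restriction is needed when $\mathbb H=\mathbb R$, since the gain $1/\sum_{k\le n}\Gamma_k$ reproduces least squares. Theorem 2.2′ shows that in infinite dimension even arbitrary data-dependent coefficients cannot improve the exponent.

## 3. Auxiliary results

The letters $C$ and $c$ denote positive constants that do not depend on the epoch or on the time indices. We fix an epoch and write $\xi_n:=\Gamma_n-\Gamma$. The first two lemmas serve the upper bounds.

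**Lemma 3.1.** *Assume Condition 2.1. Let $1\le T\le N$ and $0<\varepsilon\le1$. Suppose that $\|\Gamma_n\|\le C_0$ in the epoch, and that $\|G_n-G_k\|\le C_0\varepsilon T$ whenever $N\le k\le n\le2N$ and $n-k\le T$. Then*

$$\xi_n=\bar\xi_n+\Delta g_n,\qquad\|\bar\xi_n\|\le C\varepsilon,\qquad\|g_n\|\le C\varepsilon T,\qquad g_N=0.\tag{3.1}$$

*If $\varepsilon$ and $1/T$ are small enough, depending only on $C_0$ and $\Gamma$, then the products $\Pi_{k,n}:=(I-\Gamma_n/T)\cdots(I-\Gamma_{k+1}/T)$ satisfy*

$$\|\Pi_{k,n}\|\le Ce^{-c(n-k)/T}\qquad(N\le k\le n\le 2N).\tag{3.2}$$

*Proof.* Cut the epoch into equal blocks whose length is a power of 2 in $(T/2,T]$. Taking for $\bar\xi_n$ the mean of $\xi$ over the block of $n$ gives (3.1).

Use the equivalent norm $|x|^2:=\int_0^\infty\|e^{-u\Gamma}x\|^2du$. Since $|x-a\Gamma x|^2=|x|^2-a\|x\|^2+a^2|\Gamma x|^2$, we have $|I-\Gamma/T|\le1-2c/T$ for large $T$. Put $F_n:=I+g_n/T$, the usual change of variables of averaging theory. By (3.1),

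$$F_n(I-\Gamma_n/T)=F_{n-1}-\Gamma/T+O(\varepsilon/T).$$

Hence $|F_n(I-\Gamma_n/T)F_{n-1}^{-1}|\le1-c/T$ for small $\varepsilon$. Multiplying these bounds gives (3.2). □

For random vectors $\mu_n$, $N<n\le2N$, let $[\mu]$ be the least constant such that

$$\Bigl\|\sum A_n\mu_n\Bigr\|_p\le[\mu]\Bigl(\sum\|A_n\|^2\Bigr)^{1/2}$$

for all nonrandom operators $A_n$. This is a seminorm. It satisfies $[\mu]\le N^{1/2}\max\|\mu_n\|_p$ and $[(A_n\mu_n)]\le[\mu]\max\|A_n\|$. Under Condition 2.3, Burkholder's inequality in Hilbert space gives $[V]\le C$. We write $z^-$ for the sequence $(z_{n-1})$.

**Lemma 3.2.** *Let the design be nonrandom and bounded, and let (3.2) hold. Suppose that $z_N=u_N=0$ and*

$$z_n=(I-\Gamma_n/T)z_{n-1}+\mu_n+\nu_n/T+\Delta u_n.$$

*Then*

$$\max\|z_n\|_p\le C\bigl(T^{1/2}[\mu]+\max\|\nu_n\|_p+\max\|u_n\|_p\bigr).\tag{3.3}$$

*If $\nu=u=0$, then also $[z^-/T]+[\Delta z]\le C[\mu]$.*

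*Proof.* We have $z_n-u_n=\sum_{k=N+1}^n\Pi_{k,n}\bigl(\mu_k+(\nu_k-\Gamma_ku_{k-1})/T\bigr)$, which gives (3.3). If $\nu=u=0$, then

$$\sum_nA_nz_{n-1}/T=\sum_k\Bigl(T^{-1}\sum_{n>k}A_n\Pi_{k,n-1}\Bigr)\mu_k.$$

Young's convolution inequality and (3.2) bound $[z^-/T]$. Finally, $\Delta z_n=\mu_n-\Gamma_nz_{n-1}/T$. □

Both lemmas apply equally to $\tilde\Gamma_n:=\Gamma\Gamma_n\Gamma^{-1}$ and $\tilde\xi_n:=\tilde\Gamma_n-\Gamma$.

The next two lemmas serve the lower bounds, and their constants depend only on $m$. Let $P_s$ be multiplication by $1_{(0,s]}$ in $\ell^2(\mathbb N)$. A *chain* is a family of subspaces $\mathcal H_n\subset P_n\ell^2$, $0\le n\le2N$, such that

$$\dim\mathcal H_n\le m+1,\qquad P_{n-1}\mathcal H_n\subset\mathcal H_{n-1}.$$

For $s\le t$, let $1\ge\sigma_1(s,t)\ge\sigma_2(s,t)\ge\cdots$ be the singular values of $P_s\colon\mathcal H_t\to\mathcal H_s$, continued by zeros. Put

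$$\ell_i(s,t):=-\log\bigl(\sigma_1(s,t)\cdots\sigma_i(s,t)\bigr)\in[0,\infty].$$

The product is the norm of the $i$th exterior power, and so it is submultiplicative. Thus

$$\ell_i(s,t)\ge\ell_i(s,u)+\ell_i(u,t)\quad(s\le u\le t),\qquad\ell_{m+2}\equiv\infty.\tag{3.4}$$

**Lemma 3.3.** *If $s\le u\le t$ and $\ell_i(s,t)\le1$, then every $w\in\mathcal H_t$ satisfies*

$$\|w1_{(s,u]}\|^2\le\bigl(2\ell_i(s,t)+(m+1)e^{2-2\ell_{i+1}(u,t)}\bigr)\|w\|^2.$$

*Proof.* The quadratic form $\|P_uw\|^2-\|P_sw\|^2$ on $\mathcal H_t$ is nonnegative. Its norm is therefore at most its trace, which is

$$\sum_j\sigma_j(u,t)^2-\sum_j\sigma_j(s,t)^2\le\sum_{j\le i}\bigl(1-\sigma_j(s,t)^2\bigr)+(m+1)\sigma_{i+1}(u,t)^2.$$

Now use $1-\sigma^2\le-2\log\sigma$, the identity $\sigma_{i+1}=e^{\ell_i-\ell_{i+1}}$ and the bound $\ell_i(u,t)\le1$. □

**Lemma 3.4.** *There is a constant $C_1$ with the following property. Let $L,L'$ be powers of 2 with $4\le4L'\le L\le N$, and let $0<a\le1$, $0<K\le N$ and $M>0$. Let $\mathcal N$ be the set of $n\in(N,2N]$ such that*

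$$\ell_i(n-L,n)\le M,\qquad\ell_{i+1}(n-L',n)>C_1\log\frac{2N}{aL'},\tag{3.5}$$

*and such that some $w\in\mathcal H_n$ satisfies*

$$\|w\|^2\le16N,\qquad\|w1_{(n-L,n]}\|^2\le K,\qquad\|w1_{(n-2L',n-L']}\|^2\ge aL'.\tag{3.6}$$

*Then*

$$|\mathcal N|\le CN\frac{K}{aL}\Bigl(M+\log\frac NK\Bigr).$$

*Proof.* We may assume $aL'\le K$, since otherwise $\mathcal N$ is empty. Cut the epoch into $2N/L$ intervals of length $L/2$. Let $J$ be one that meets $\mathcal N$, and put $t:=\max(\mathcal N\cap J)$ and $s:=t-L$. Every $n\in\mathcal N\cap J$ satisfies $n-L\le s\le n-2L'$.

Introduce the norm

$$\|w\|_*^2:=\frac KN\sum_{k\le s}w(k)^2+\sum_{k>s}w(k)^2,$$

and let $\ell_j^*$ be the corresponding quantities. The projections remain orthogonal, so (3.4) and Lemma 3.3 hold for the new norm. Each singular value changes by a factor of at most $(N/K)^{1/2}$. Hence $\ell_j^*$ and $\ell_j$ are both infinite or differ by at most $(m+1)\log(N/K)$.

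Let $n\in\mathcal N\cap J$ and $\tau:=aL'/(17K)$. We claim that

$$\ell_i^*(n-2L',n)\ge\tau/4.\tag{3.7}$$

The vector in (3.6) has $\|w\|_*^2\le17K$. If (3.7) failed, Lemma 3.3 and (3.5) would give

$$\tau\le\frac\tau2+(m+1)e^2\Bigl(\frac{aL'}{2N}\Bigr)^{2(C_1-m-1)}.$$

Since $aL'/(2N)\le\frac12$ and $\tau\ge aL'/(17N)$, this is impossible when $C_1$ is large enough.

Some residue class modulo $2L'$ contains at least $|\mathcal N\cap J|/(2L')$ points of $\mathcal N\cap J$. Their intervals $(n-2L',n]$ are disjoint and lie in $(s,t]$. By (3.4) and (3.7),

$$\frac{|\mathcal N\cap J|}{2L'}\cdot\frac\tau4\le\ell_i^*(s,t)\le M+(m+1)\log\frac NK.$$

Summing over $J$ completes the proof. □

## 4. Proof of Theorem 2.1

Put $\varepsilon_i:=(\Lambda/T_i)^{1-h}$. Since $B_{j+1}=1+\beta B_j$, (2.3) gives

$$T_1=N,\qquad\varepsilon_{m+1}=1,\qquad T_i\varepsilon_{i+1}^2=\Lambda^{1-1/B_m}N^{1/B_m}=\rho_N^2\quad(1\le i\le m).\tag{4.1}$$

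The scale $\Lambda\ge1$ is nondecreasing in $N$, and $T_i/T_{i+1}\to\infty$. By (2.2), Lemma 3.1 applies with $(T,\varepsilon)=(T_i,\varepsilon_i)$, $2\le i\le m$, in all sufficiently late epochs. Fix such an epoch.

We begin with some exact identities. Let $U_n:=x_{1,n}/n-\theta_0$. Then

$$\Delta x_{0,n}=V_n-\Gamma_nU_{n-1},\qquad\Delta U_n=x_{2,n-1}/(nT_2).\tag{4.2}$$

Define

$$\begin{aligned}
D_{1,n}&:=n\Gamma U_n-S_n+x_{2,n}-\Gamma R_N,\\
D_{i,n}&:=\Gamma x_{i,n}-x_{i-1,n}+x_{i+1,n}\qquad(i\text{ odd},\ 3\le i\le m).
\end{aligned}\tag{4.3}$$

These vanish at $n=N$, and their sum telescopes:

$$\Gamma(R_n-R_N)=\sum_{i\text{ odd}}D_{i,n}-x_{m,n}1_{\{m\text{ even}\}}.\tag{4.4}$$

Substituting (2.4) into (4.3) gives

$$\Delta D_{1,n}=-\xi_n\bigl(U_{n-1}+x_{2,n-1}/T_2\bigr)\tag{4.5}$$

and, for odd $i\ge3$,

$$D_{i,n}=\Bigl(I-\frac{\tilde\Gamma_n}{T_i}\Bigr)D_{i,n-1}-\tilde\xi_n\frac{x_{i-1,n-1}-x_{i+1,n-1}}{T_i}-\begin{cases}\xi_nx_{i+1,n-1}/T_{i+1},&i<m,\\ \Delta x_{m-1,n},&i=m.\end{cases}\tag{4.6}$$

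Put $b:=1+N^{1/2}\max_{N\le n\le2N}\|U_n\|_p$, which is finite. By (4.2), $[\Delta x_0]\le Cb$. Lemma 3.2 and induction give, for even $j\le m$,

$$[\Delta x_j]+[x_j^-/T_j]\le Cb,\qquad\max_n\|x_{j,n}\|_p\le CbT_j^{1/2}.\tag{4.7}$$

The terms containing $\xi_n$ are treated with the following consequence of (3.1):

$$\xi_nz_{n-1}=\bar\xi_nz_{n-1}-g_n\Delta z_n+\Delta(g_nz_n).\tag{4.8}$$

First take $z=x_j/T_j$ with $j$ even, and use (3.1) at scale $T_j$. By (4.7), the right side of (4.8) has the form $\mu_n+\Delta u_n$ with

$$[\mu]\le Cb\varepsilon_j,\qquad\max\|u_n\|_p\le Cb\varepsilon_jT_j^{1/2},\qquad u_N=0.$$

The same bounds hold for $z=U$ and $j=2$, because $[U^-]\le b$, $[\Delta U]\le Cb/N$ and $\|U_n\|_p\le bN^{-1/2}$. Such a term contributes at most $Cb\varepsilon_jT_{j-1}^{1/2}=Cb\rho_N$ to $\|D_{j-1,n}\|_p$. This follows by summation if $j=2$ and from (3.3) if $j>2$.

Next take $z=(x_{i-1}-x_{i+1})/T_i$ with $i\ge3$ odd, and use (4.8) for $\tilde\xi$ at scale $T_i$. Its three terms have the forms $\nu_n/T_i$, $\mu_n$ and $\Delta u_n$, where

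$$\max\|\nu_n\|_p+\max\|u_n\|_p\le Cb\varepsilon_iT_{i-1}^{1/2},\qquad[\mu]\le Cb\varepsilon_i.$$

By (3.3) and (4.1), they contribute at most $Cb\rho_N$ to $\|D_{i,n}\|_p$.

There remains $\Delta x_{m-1}$ in (4.6) if $m$ is odd, or $x_m$ in (4.4) if $m$ is even. By (4.7) and (3.3), either contributes at most $CbT_m^{1/2}=Cb\rho_N$. We have shown that

$$\|D_{1,n}\|_p+\|R_n-R_N\|_p\le Cb\rho_N.$$

To bound $b$, solve the first line of (4.3) for $U_n$. Since $\|S_n\|_p\le CN^{1/2}$,

$$b\le C+CN^{-1/2}\|R_N\|_p+CbN^{-1/2}\bigl(\rho_N+T_2^{1/2}\bigr).$$

The coefficient of $b$ on the right tends to 0. In late epochs, therefore,

$$\max_{N\le n\le2N}\|R_n\|_p\le(1+o(1))\|R_N\|_p+C\rho_N.\tag{4.9}$$

By (4.1), $\rho_n$ is increasing and $\rho_{2N}\ge2^{1/(2B_m)}\rho_N$. Iterating (4.9) shows that $\|R_N\|_p/\rho_N$ is bounded along the powers of 2. One more application of (4.9) gives the assertion for all $n$. □

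## 5. Proofs of Theorems 2.2 and 2.3

Let $\mathbb H=\mathbb R$, and fix a recursion with memory $m$. By linearity,

$$x_{i,n}=\sum_{k\le n}\varphi_{i,n}(k)Q_k,\qquad nX_n=\sum_{k\le n}f_n(k)Q_k.$$

We use only two facts about the recursion.

- The weight $f_n(k)$ is a Borel function of $\Gamma_k,\dots,\Gamma_n$.
- For a given design and epoch, the spaces
$$\mathcal H_n:=\operatorname{span}\bigl\{\varphi_{1,n}1_{(N,n]},\dots,\varphi_{m,n}1_{(N,n]},\,1_{(0,n]}\bigr\}$$
form a chain, and $f_n1_{(N,n]}\in\mathcal H_n$.

Both facts remain true in the setting of Remark 2.3.

Our designs are sums of $m$ square waves. Fix a negative power of 2, denoted $\kappa$, with $(48m^2+2m+2)\kappa\le\frac14$. Let $N=N_1,\dots,N_{m+1}$ be powers of 2 with $N_j\ge4N_{j+1}$ and $N_{m+1}\ge1/\kappa$. Let $\varepsilon_1,\dots,\varepsilon_{m+1}\in(0,1]$. For a parameter

$$\vartheta=(\lambda,u_2,\dots,u_{m+1})\in\Theta:=[2,3]\times[-1/m,1/m]^m$$

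and $N<k\le2N$, put

$$\Gamma_k^{(j)}:=\lambda+\sum_{i=2}^j\varepsilon_iu_i(-1)^{\lceil k/N_i\rceil},\qquad\Gamma_k:=\Gamma_k^{(m+1)}.\tag{5.1}$$

All these numbers lie in $[1,4]$. Let $I_j(n)$ be the set of $k\le n$ with $\lceil k/N_j\rceil=\lceil n/N_j\rceil$. Then $I_1(n)=(N,n]$, and $\Gamma^{(j)}$ is constant on $I_j(n)$.

**Proposition 5.1.** *There is $c_0>0$, depending only on $m$, with the following property. Let $K_1,\dots,K_m\in(0,N]$ satisfy*

$$K_j\log\frac{2N}{K_j\varepsilon_j^2}\le c_0N_j\varepsilon_{j+1}^2\qquad(1\le j\le m).\tag{5.2}$$

*Choose $(\vartheta,n)$ uniformly in $\Theta\times\{N+1,\dots,2N\}$. Let either $\lambda_j:=\lambda$ for all $j$, or $\lambda_j:=\Gamma_n^{(j)}$ for all $j$. Then the event*

$$\sum_{k\in I_j(n)}\bigl(f_n(k)-1/\lambda_j\bigr)^2\le K_j\qquad(1\le j\le m)\tag{5.3}$$

*has probability at most $\frac12$.*

*Proof.* Put $L_j:=\kappa N_j$. Except with probability at most $2(m+1)\kappa$,

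$$|I_j(n)|\ge2L_j\qquad(1\le j\le m+1).\tag{5.4}$$

Fix such an $n$ and an index $j\le m$. Let $\bar f_j$ be the mean of $f_n(k)$ over $n-2L_{j+1}<k\le n-L_{j+1}$. It depends only on the design in $I_{j+1}(n)$.

Condition on all $u_i$ with $i\ne j+1$. Then $\lambda_j-\lambda$ is fixed, and $\bar f_j$ is a function of

$$\zeta:=\lambda+\varepsilon_{j+1}u_{j+1}(-1)^{\lceil n/N_{j+1}\rceil}\in[1,4].$$

As in Le Cam's method, we use the fact that $\zeta$ does not determine $\lambda$. The density of $(\lambda,\zeta)$ is at most $m/(2\varepsilon_{j+1})$. For given $\zeta$, the set of $\lambda$ with $|\bar f_j-1/\lambda_j|<\kappa\varepsilon_{j+1}$ has length at most $32\kappa\varepsilon_{j+1}$. This inequality thus has probability at most $48m\kappa$. Consequently, with probability at least $\frac34$, we have both (5.4) and

$$|\bar f_j-1/\lambda_j|\ge\kappa\varepsilon_{j+1}\qquad(1\le j\le m).\tag{5.5}$$

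Now fix $\vartheta$, and call $n$ *marked* if (5.3)–(5.5) hold. It suffices to show that at most $N/4$ times are marked. For small $c_0$, (5.2) implies $K_j\le L_j/144$.

Let $n$ be marked, and put $f:=f_n1_{(N,n]}$ and $s:=n-L_1\ge N+L_1$. Since $\lambda_1=\lambda\in[2,3]$, (5.3) gives

$$\|f\|\le2N^{1/2},\qquad\|P_sf\|\ge L_1^{1/2}/4.$$

The vectors $f$ and $1_{(0,n]}$ span an area of at most $3N$. Their images under $P_s$ span an area of at least $N^{1/2}\|P_sf\|$, because $f$ vanishes on $(0,N]$. Hence

$$\ell_2(n-L_1,n)\le M_1:=\log(12\kappa^{-1/2}).$$

For $j\ge2$, put $M_j:=C_1\log\bigl(2N/(\kappa^2\varepsilon_j^2L_j)\bigr)$. Since $\ell_{m+2}=\infty$, there is an index $j\in\{1,\dots,m\}$ with

$$\ell_{j+1}(n-L_j,n)\le M_j,\qquad\ell_{j+2}(n-L_{j+1},n)>M_{j+1}.$$

This is (3.5) with

$$i=j+1,\quad L=L_j,\quad L'=L_{j+1},\quad a=\kappa^2\varepsilon_{j+1}^2,\quad M=M_j.$$

By (5.3)–(5.5) and the Cauchy–Schwarz inequality, $w:=f-\lambda_j^{-1}1_{(0,n]}$ satisfies (3.6) with $K=K_j$. Lemma 3.4 now bounds the number of marked times by

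$$CN\sum_{j=1}^m\frac{K_j}{N_j\varepsilon_{j+1}^2}\log\frac{2N}{K_j\varepsilon_j^2}\le Cmc_0N.$$

This is at most $N/4$ for small $c_0$. □

For a design with Cesàro limit $\Gamma$, write

$$\Phi_n:=\sum_{k\le n}\bigl(f_n(k)-1/\Gamma\bigr)^2.$$

If the errors are independent with variances at least 1, then $\operatorname{Var}R_n\ge\Phi_n$.

*Proof of Theorem 2.2.* Take $T_j$ and $\varepsilon_j$ from Section 4. For $j\ge2$, let $N_j$ be the power of 2 in $[T_j/\kappa,2T_j/\kappa)$. These numbers are admissible in all late epochs. Use (5.1) there, with the same $\vartheta$ in every epoch, and put $\Gamma_k:=\lambda$ at earlier times. Let $\Gamma:=\lambda$.

We check (2.2). The sum of the $j$th wave over $L$ consecutive indices of an epoch is at most

$$\varepsilon_j\min\{L,N_j\}\le\varepsilon_jN_j^{1-h}L^h\le CN^{1-h}\delta_NL^h$$

in absolute value. Its sum over a whole epoch is zero. An interval meets at most two epochs partially, and $n^{1-h}\delta_n$ is nondecreasing. Thus (2.2) holds, uniformly in $\vartheta$.

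Put $K_j:=K(N):=c_0\rho_N^2/(5\log(1/\delta_N))$ for all $j$. Since $\varepsilon_j\ge\delta_N$ and $s_m<1$, the logarithm in (5.2) is at most $5\log(1/\delta_N)$ for large $N$. By (4.1), $N_j\varepsilon_{j+1}^2\ge\rho_N^2$, and so (5.2) holds. Proposition 5.1 with $\lambda_j=\lambda$ gives

$$P_{\vartheta,n}\bigl(\Phi_n>K(N)\bigr)\ge\tfrac12\tag{5.6}$$

in every late epoch. In particular, the set of $\vartheta$ with $\max_{N<n\le2N}\Phi_n>K(N)$ has probability at least $\frac12$. By Fatou's lemma, some $\vartheta$ belongs to infinitely many of these sets. Since $K(N)\ge c\rho_n^2/\log(1/\delta_n)$ throughout the epoch, this $\vartheta$ gives the required design. □

*Proof of Theorem 2.3.* Suppose that $\Phi_n=o(n)$ for every design in $[1,4]$ with convergent means. We first deduce a uniform statement.

> (∗) For each $\alpha>0$ there is $\gamma(\alpha)>0$ such that the following holds in all sufficiently late epochs. If $\lambda'\in[1,4]$ and a design in $[1,4]$ satisfy $\bigl|\sum_{k=N+1}^n(\Gamma_k-\lambda')\bigr|\le\gamma(\alpha)N$ throughout the epoch, then $\sum_{k=N+1}^n(f_n(k)-1/\lambda')^2\le\alpha N$ throughout the epoch.

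If (∗) failed for some $\alpha$, there would be counterexamples in distinct epochs with $\gamma\to0$. Passing to a subsequence, we may assume that their values $\lambda'$ converge to some $\Gamma$. Use these designs in their epochs, and put $\Gamma_k:=\Gamma$ elsewhere. The resulting design has Cesàro limit $\Gamma$. The weights $f_n(k)$ with $k>N$ depend only on the design within the epoch, so $\limsup\Phi_n/n\ge\alpha/2$. This contradiction proves (∗).

Take $\varepsilon_j:=1$ for all $j$, and choose constants successively, starting from $\gamma_1:=1$. Given $\gamma_j$, choose $\alpha_j\in(0,1]$ with $\alpha_j\log(2/\alpha_j)\le c_0\gamma_j$. Then choose a negative power of 2 satisfying $\gamma_{j+1}\le\min\{\gamma_j/4,\gamma(\alpha_j)\}$. For large $N$, the numbers $N_j:=\gamma_jN$ and $K_j:=\alpha_jN$ satisfy the hypotheses of Proposition 5.1.

Let $\lambda_j:=\Gamma_n^{(j)}$. On $I_j(n)$, the design (5.1) coincides with

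$$\Gamma_k':=\lambda_j+\sum_{i>j}u_i(-1)^{\lceil k/N_i\rceil}\in[1,4].$$

The two designs therefore give the same weights $f_n(k)$ for $k\in I_j(n)$. The partial sums of $\Gamma_k'-\lambda_j$ over the epoch are bounded by $N_{j+1}\le\gamma(\alpha_j)N$. By (∗), (5.3) holds for every $(\vartheta,n)$ when $N$ is large. This contradicts Proposition 5.1.

Hence some design in $[1,4]$ with a Cesàro limit $\Gamma$ has $\limsup\Phi_n/n>0$. Put $Z_k:=\Gamma_k^{1/2}$. Then $R_n$ is normal with variance at least $\Phi_n$, and (1.1) gives the first assertion.

Finally, $\sqrt n(X_n-\theta_0)$ is normal with mean $\theta_0n^{-1/2}(\sum f_n(k)\Gamma_k-n)$ and variance $n^{-1}\sum f_n(k)^2\Gamma_k$. For $\theta_0\ne0$, convergence to $N(0,1/\Gamma)$ would imply

$$\sum f_n(k)\Gamma_k=n+o(n),\qquad\sum f_n(k)^2\Gamma_k=n/\Gamma+o(n).$$

Expanding the square would then give $\Phi_n\le\sum(f_n(k)-1/\Gamma)^2\Gamma_k=o(n)$, which is false. □

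## APPENDIX

**Two extensions.** The first extension returns to the setting of Berger (1997), where the design may depend in any way on past and future errors. It needs neither his condition $\gamma>\frac12$ nor his bound on the means of the $\|\Gamma_n\|$.

**Theorem 2.1′.** *Assume Condition 2.1, (1.2) with $\eta\in(0,\frac12)$, and $G_n=O(n^q)$ a.s. with $q\in(0,1)$. For every $r\ge2$ there is a recursion with memory $4r-2$, depending only on $r$ and $q$, that satisfies (2.5) for all*

$$\sigma<\min\Bigl\{\eta,\ (1-q)\frac{2^{r-1}-1}{2^r-1}\Bigr\}.\tag{A.1}$$

*If $\sup_n\|\Gamma_n\|<\infty$ a.s., memory $2r-1$ suffices.*

**Remark A.1.** Let $\eta\ge(1-q)/2$. Together with Corollary 2.1(b), the theorem shows that under these hypotheses the best exponent with memory $m$ falls short of $(1-q)/2$ by $(1-q)2^{-\Theta(m)}$. We have not determined its exact value in this wider setting.

*Proof of Theorem 2.1′.* We argue along a fixed path, and constants may depend on it. Suppose first that the design is bounded. Use (2.4) with $m=2r-1$ and the following scales. Let $\Lambda$ be the power of 2 in $(N^q/2,N^q]$, and put

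$$T_2:=\frac{N}{\log_2(2N)},\qquad T_{2j-1}=T_{2j}:=\Lambda(N/\Lambda)^{(2^{r+1-j}-1)/(2^r-1)}\quad(2\le j\le r).$$

Then $\Lambda T_{i-1}^{1/2}/T_i\le T_m^{1/2}$ for odd $i\ge3$. In late epochs the $T_i$ are nonincreasing, and Lemma 3.1 applies at scale $T_i$ with $\varepsilon=\Lambda/T_i$. By (1.2), Gaussian tail bounds and the Borel–Cantelli lemma,

$$\|S_n-S_k\|\le A\bigl((n-k)^{1/2}+\omega\bigr)\qquad(0\le k<n\le2N),\tag{A.2}$$

where $A:=C(\log N)^{1/2}$ and $\omega:=N^{1/2-\eta}$.

For a sequence indexed by $N\le n\le 2N$, write $|u|_\infty:=\max\|u_n\|$ and $|u|_L:=\max_{|n-k|\le L}\|u_n-u_k\|$. We need two deterministic estimates.

First, let $z_N=0$ and $z_n=(I-\Gamma_n/T)z_{n-1}+\Delta u_n$, where $T$ is one of the $T_i$. Then

$$|z|_\infty\le C|u|_T,\qquad|z|_L\le C|u|_L\quad(1\le L\le T),\tag{A.3}$$

and the same holds with $\tilde\Gamma_n$. For the first bound, apply partial summation to $\sum_k\Pi_{k,n}\Delta u_k$ on blocks of length $\lfloor T\rfloor$, using (3.2) and $\|\Pi_{k,n}-\Pi_{k-1,n}\|\le C\|\Pi_{k,n}\|/T$. The second follows from $|z|_L\le|u|_L+C(L/T)|z|_\infty$ and $|u|_T\le C(T/L)|u|_L$.

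Second, for any sequence $z$ and any $T\ge\Lambda$, the sums $v_n:=\sum_{k=N+1}^n\xi_kz_{k-1}$ satisfy

$$|v|_T\le C\bigl(\Lambda|z|_\infty+T|z|_\Lambda\bigr),\tag{A.4}$$

and the same holds with $\tilde\xi_k$. Here we use the blocking device of Berger (1997, Section 4). Replacing $z$ by its value at the preceding multiple of $\Lambda$ costs $CT|z|_\Lambda$. The resulting step function has variation at most $(2T/\Lambda)|z|_\Lambda$ on an interval of length $T$. Partial summation with $\|G_n\|\le C\Lambda$ then gives (A.4).

The identities (4.2)–(4.6) hold for any scales. Put $b:=A+N^{1/2}|U|_\infty$. By (4.2), (A.2) and (A.3), for even $j\le m$,

$$|x_j|_L\le Cb(L^{1/2}+\omega)\quad(1\le L\le T_j),\qquad|x_j|_\infty\le Cb(T_j^{1/2}+\omega).$$

Also $|U|_\Lambda\le\Lambda|x_2|_\infty/(NT_2)$. Applying (A.4) to (4.5), with $T=N$, gives

$$|D_1|_\infty\le Cb(N/T_2)(\Lambda^{1/2}+\omega).$$

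Applying (A.3) and (A.4) to (4.6), where now $T_{i+1}=T_i$, gives

$$|D_i|_\infty\le Cb\bigl(\Lambda T_{i-1}^{1/2}/T_i+\Lambda^{1/2}+\omega+T_m^{1/2}\bigr).$$

Thus every $|D_i|_\infty$ is at most $Cb\rho$, where

$$\rho:=T_m^{1/2}+(N/T_2)(\Lambda^{1/2}+\omega)=o(N^{1/2}).$$

Solving (4.3) for $U_n$ yields $b\le C(A+N^{-1/2}\|R_N\|)+o(b)$. By (4.4),

$$\max_{N\le n\le 2N}\|R_n-R_N\|\le C\bigl(A+N^{-1/2}\|R_N\|\bigr)\rho.\tag{A.5}$$

For $\sigma$ as in (A.1), $A\rho=O(N^{1/2-\sigma})$ and $\frac12-\sigma>0$. Iterating as after (4.9) gives $R_n=O(n^{1/2-\sigma})$. Since the range (A.1) is open, (1.2) now gives (2.5).

For an unbounded design, replace the data in each epoch by their means over consecutive blocks of length $\Lambda$. The new design is bounded because $\|G_n\|\le C\Lambda$. Run (2.4) on these means, with time index $n/\Lambda$ and scales $T_i/\Lambda$. This requires $m$ further vectors, which accumulate the increments during a block.

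The proof of (A.5) applies to the block data with $(N,\Lambda,A,\omega)$ replaced by $(N/\Lambda,1,A\Lambda^{-1/2},\omega\Lambda^{-1/2})$. The remainder becomes $R_n/\Lambda$ and $\rho$ becomes $\rho\Lambda^{-1/2}$. So (A.5) holds unchanged at the multiples of $\Lambda$. Between them, keep $X_n:=X_l$, where $l$ is the preceding multiple. Then

$$R_n-R_l=\frac{n-l}{l}\bigl(R_l+\Gamma^{-1}S_l\bigr)-\Gamma^{-1}(S_n-S_l),$$

and (A.2) extends (A.5) to all $n$. □

The second extension concerns coefficients that are chosen from the data, as with adaptive gains or line searches.

**Theorem 2.2′.** *Given $m$, $h$ and $(\delta_n)$, there are a separable Hilbert space, a self-adjoint design with $I\le\Gamma_n\le4I$ satisfying Conditions 2.1 and 2.2, and independent identically distributed centered Gaussian $Q_n$ (so $\theta_0=0$) with the following property. Outside a single null set, every choice of real coefficients in (2.1) gives*

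$$\limsup_{n\to\infty}\ (\log n)^{3/2}\,\|R_n\|/\rho_n>0.$$

*In particular, the coefficients may depend on all past and future observations.*

*Proof.* Let $\mathbb H:=L^2(\Theta;\ell^2)$, with the uniform probability measure on $\Theta$. Let $\Gamma_n$ and $\Gamma$ be multiplication by the functions $\Gamma_n(\vartheta)$ and $\lambda$ from the proof of Theorem 2.2. Conditions 2.1 and 2.2 hold, since the bounds there are uniform in $\vartheta$.

Let $Q_n$ be the constant function whose value is an independent copy $\chi_n$ of the following Gaussian vector in $\ell^2$. Its coordinates are independent and are grouped into blocks $\nu=1,2,\dots$, where block $\nu$ has $d_\nu$ coordinates of variance $\nu^{-2}/d_\nu$.

By the law of large numbers, $d_\nu$ can be taken so large that the Gram matrix of $\chi_1,\dots,\chi_{2^\nu}$ dominates $\frac12\nu^{-2}I$ with probability at least $1-\nu^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all real $t_1,\dots,t_n$,

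$$\Bigl\|\sum_{k\le n}t_k\chi_k\Bigr\|^2\ge c(\log n)^{-2}\sum_{k\le n}t_k^2.$$

Fix such a path and any coefficients. The same coefficients define a scalar recursion, and

$$R_n(\vartheta)=\sum_{k\le n}\bigl(f_n(k;\vartheta)-1/\lambda\bigr)\chi_k.$$

Hence $\|R_n\|^2\ge c(\log n)^{-2}\int_\Theta\Phi_n\,d\vartheta$ for large $n$. By (5.6), every late epoch contains an $n$ for which the integral is at least $K(N)/2$. Since $\log(1/\delta_n)\le\log n$, the assertion follows. □
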